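\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\col}{\operatorname{col}}
\newcommand{\He}{\operatorname{He}}

\begin{document}

\title{A Short Proof of the Eslami--Yu Boundedness Theorem for Switched
Vehicle Platoons under Bounded-Rate Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Eslami and Yu
on switched vehicle platoons under False Data Injection (FDI) attacks. The
theorem assumes a constant-speed leader, attacks with bounded rates, observers
that contract over each switching cycle, and quadratic Lyapunov certificates
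for the platoon together with an average-dwell-time condition. It concludes
that the compensated platoon is uniformly ultimately bounded. We add the link
errors before estimating them, and we apply the Lyapunov certificates to
unforced motion only. One explicit inequality then gives the ultimate bound,
its uniformity, and exponential convergence under constant attacks. The
dwell-time threshold is half of the original one, and the ultimate bound is
never larger. For a predecessor-following chain satisfying two common
dissipation inequalities, the accompanying string-stability theorem is also
recovered, without its separate stability hypothesis.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\IEEEPARstart{V}{ehicles} in a platoon regulate their spacing with data
received over wireless links, so an adversary who alters those data acts
directly on the feedback loop. Two questions then arise. Internal stability
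asks whether the tracking errors remain under control. String stability asks
whether a disturbance grows on its way down the chain
\cite{Swaroop96,Ploeg14}.

Eslami and Yu \cite{EY26} answered both questions for vehicles with switching
powertrain dynamics. Their design estimates the False Data Injection (FDI)
signal on each link and subtracts the estimate from the received packet. Their
main result \cite[Thm.~2]{EY26} bounds the ultimate tracking error behind a
constant-speed leader in terms of the attack rates, given suitable observer
and platoon certificates and an average-dwell-time (ADT) condition. Every link
may be attacked, and the attack amplitudes may be unbounded.

The proof in \cite{EY26}, which is the only one we know of, first bounds each
link error. It then differentiates a Lyapunov function along the forced
platoon, splits the cross term by Young's inequality, and iterates the forced
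inequality across the switches. The link errors enter through their limits
superior, so the estimate is restarted at a late time and two limits are
taken. Uniformity and convergence under constant attacks are argued
separately, the latter with a special case for coinciding decay rates.

Several general results are closely related. Hespanha and Morse
\cite{Hespanha99} showed that ADT switching among stable linear systems
preserves exponential decay and hence gives bounded input-to-state norms; see
also \cite{Liberzon03}. Vu et al.\ \cite{Vu07} established input-to-state
stability (ISS) for nonlinear modes, whereas Zhang and Tanwani \cite{Zhang19}
constructed a Lyapunov function with a timer for switched cascades. These
results assume stable modes. They do not cover the observer of \cite{EY26},
which has no stable mode and must be analyzed over whole cycles, as is also
done for the observers in \cite{Sakha26}. One can instead prove ISS of the two
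blocks separately and invoke a cascade theorem \cite[Sec.~4.9]{Khalil02}, but
the restart argument then reappears inside the cited theorem.

This paper takes a direct route based on superposition. Its tools are
classical: passing from unforced decay to an input bound is the idea of
\cite{Hespanha99}, and the cycle count for the observer is that of
\cite[Lem.~1]{EY26}. Both are proved below. The model, observer, controller,
and certificates are all due to \cite{EY26}. Our contributions concern the
analysis:
\begin{enumerate}
\item Theorem~2 of \cite{EY26}, with its constants, is derived from a single
inequality valid at all times. The proof needs no forced Lyapunov inequality,
Young parameter, restart, case distinction, or cascade theorem.

\item With the other hypotheses unchanged, the same inequality holds above
half of the ADT threshold in \cite{EY26}, and it makes the transient explicit.

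\item For predecessor following, Theorem~3 of \cite{EY26} is obtained from its
two dissipation inequalities and the observer bound. Its third matrix
inequality is not needed.
\end{enumerate}
Section~\ref{sec:formulation} recalls the model, and
Section~\ref{sec:estimation} treats the observer. Section~\ref{sec:stability}
proves the stability results, and Section~\ref{sec:conclusion} closes with
their scope. The whole proof of the main theorem consists of
Lemma~\ref{lem:observer}, Theorem~\ref{thm:platoon}, and the comparison of
constants in Corollary~\ref{cor:EY}.

\emph{Notation:} We write $\norm{\cdot}$ for the Euclidean and spectral norms,
$\col$ for vertical stacking, $\norm{x}_P:=(x\T Px)^{1/2}$, and
$\He(M):=M+M\T$. For a signal $f$,
\[
 \norm{f}_{2,T}^2:=\int_0^T\norm{f(t)}^2dt,\qquad
 \norm{f}_{\mathcal P}:=\limsup_{T\to\infty}\frac{\norm{f}_{2,T}}{\sqrt T}.
\]
Differential equations hold almost everywhere. Variation of constants refers
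to the formula
\[
 y(t)=\Phi(t,t_0)y(t_0)+\int_{t_0}^t\Phi(t,s)f(s)\,ds
\]
for $\dot y=A(t)y+f$, where $\Phi$ is the transition matrix of $A(t)$.

\section{Problem Formulation}\label{sec:formulation}
This section collects the parts of the model in \cite{EY26} that are needed to
state the results.

\subsection{Communication Graph}
Vehicle $0$ leads the followers $1,\ldots,N$. Follower $i$ receives packets
from a fixed set $\mathcal I_i\subset\{0,\ldots,N\}\setminus\{i\}$, and a link
is a pair $(i,j)$ with $j\in\mathcal I_i$. The pinned Laplacian
$H\in\R^{N\times N}$ has $H_{ii}=|\mathcal I_i|$, $H_{ij}=-1$ for each
follower $j\in\mathcal I_i$, and zeros elsewhere. The look-ahead and
spanning-tree conditions of \cite{EY26} are not used in the proofs; the graph
is restricted only through the certificate \eqref{eq:plant-cert} below.

\subsection{Switched Vehicle Dynamics}
The position, velocity, and acceleration $x_i=\col(s_i,v_i,a_i)$ of vehicle
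$i$ obey $\dot x_i=A_\sigma x_i+B_\sigma u_i$, where
\[
 A_p=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-1/\tau_p\end{bmatrix},\qquad
 B_p=\begin{bmatrix}0\\0\\1/\tau_p\end{bmatrix},
\]
and $\tau_p>0$. All vehicles share the signal $\sigma$. It takes values in a
finite set $\mathcal S$, is right-continuous, and has a finite number
$N_\sigma(t,s)$ of switches in each interval $(s,t]$.

\begin{assumption}\label{as:adt}
There are $\tau_a>0$ and $N_0\ge0$ such that
$N_\sigma(t,s)\le N_0+(t-s)/\tau_a$ whenever $t\ge s\ge0$.
\end{assumption}

\subsection{Defender-Designed Auxiliary System}
Given a reference $r_c(t)=\col(s_c+v_ct,v_c,0)$ known to the fleet, sender $j$
generates $z_j\in\R^{n_z}$ and $y_j^z\in\R^{m_z}$ by
\[
 \dot z_j=A_{z,\rho}z_j+B_{z,\rho}(x_j-r_c),\qquad y_j^z=C_{z,\rho}z_j.
\]
The defender chooses the matrices and the switching signal $\rho$, which need
not be related to $\sigma$.

\begin{assumption}\label{as:schedule}
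Senders and receivers share $\rho$, which runs repeatedly through a fixed
finite list of modes. Each entry of the list has a finite set of allowed
positive dwell times, and the choice may change from cycle to cycle.
\end{assumption}

Let $T_\rho$ be the longest possible duration of a cycle.

\subsection{Communication and Attack Model}
On link $(i,j)$ the adversary adds signals $x^a_{ij}$ and $y^a_{ij}$, so that
follower $i$ receives
\[
 x^*_{ij}=x_j+x^a_{ij},\qquad y^{z*}_{ij}=y^z_j+y^a_{ij}.
\]

\begin{assumption}\label{as:attack}
On each link the attacks are locally absolutely continuous, and
$\norm{\col(\dot y^a_{ij},\dot x^a_{ij})}\le\bar d_{ij}<\infty$ almost
everywhere.
\end{assumption}

\section{Attack Estimation}\label{sec:estimation}
For each auxiliary mode $r$, put
$\mathcal C_r=\begin{bmatrix}C_{z,r}&I&0\end{bmatrix}$ and
\[
 \mathcal A_r=\begin{bmatrix}A_{z,r}&0&-B_{z,r}\\0&0&0\\0&0&0\end{bmatrix},
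 \qquad
 \mathcal B_r=\begin{bmatrix}B_{z,r}\\0\\0\end{bmatrix}.
\]
Follower $i$ estimates $\chi_{ij}=\col(z_j,y^a_{ij},x^a_{ij})$ by
\[
 \dot{\hat\chi}_{ij}=\mathcal A_\rho\hat\chi_{ij}
 +\mathcal B_\rho(x^*_{ij}-r_c)
 +L_\rho(y^{z*}_{ij}-\mathcal C_\rho\hat\chi_{ij}).
\]
Since $x_j=x^*_{ij}-x^a_{ij}$ and $y^{z*}_{ij}=\mathcal C_\rho\chi_{ij}$, the
error $\tilde\chi_{ij}=\chi_{ij}-\hat\chi_{ij}$ satisfies
\begin{equation}\label{eq:link-error}
 \dot{\tilde\chi}_{ij}=\mathcal A_{e,\rho}\tilde\chi_{ij}+w_{ij},\qquad
 w_{ij}:=\col(0,\dot y^a_{ij},\dot x^a_{ij}),
\end{equation}
with $\mathcal A_{e,r}:=\mathcal A_r-L_r\mathcal C_r$. The last blocks of
$\hat\chi_{ij}$ and $\tilde\chi_{ij}$ are denoted by $\hat x^a_{ij}$ and
$\tilde x^a_{ij}$.

Each $\mathcal A_{e,r}$ has size $n_z+m_z+3$ and rank at most $n_z+m_z$, so
none is Hurwitz. The hypothesis of \cite{EY26} therefore concerns the
transition matrix $\Phi_e$ of $\mathcal A_{e,\rho(t)}$ over whole cycles.

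\begin{assumption}\label{as:cycle}
There are $P_o\succ0$ and $q\in(0,1)$ such that
$\Phi_e(t,s)\T P_o\Phi_e(t,s)\preceq q^2P_o$ whenever $[s,t]$ is one complete
cycle of an admissible schedule.
\end{assumption}

Let $K_e\ge1$ bound $\norm{\Phi_e(t,s)}$ for all intervals $[s,t]$ lying
within one admissible cycle; for example,
$K_e=\exp(T_\rho\max_r\norm{\mathcal A_{e,r}})$. Set
\begin{equation}\label{eq:observer-constants}
 \begin{gathered}
 M_e:=\frac{K_e^2}{q^2}
 \sqrt{\frac{\lambda_{\max}(P_o)}{\lambda_{\min}(P_o)}},\\
 \lambda_e:=-\frac{\ln q}{T_\rho},\qquad c_e:=\frac{M_e}{\lambda_e}.
 \end{gathered}
\end{equation}
These are the constants of \cite{EY26}, where $c_e$ carries an additional
factor $\norm D$ that equals one.

The following lemma applies to any number of stacked copies of
\eqref{eq:link-error}. The case of one copy is \cite[Thm.~1]{EY26}.

\begin{lemma}\label{lem:observer}
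Under Assumptions~\ref{as:schedule} and~\ref{as:cycle}, let
$\dot\eta=(I\otimes\mathcal A_{e,\rho})\eta+w$ with $\norm w\le\delta$ almost
everywhere. Then, for $t\ge t_0\ge0$,
\begin{equation}\label{eq:observer-bound}
 \norm{\eta(t)}\le c_e\delta+M_ee^{-\lambda_e(t-t_0)}\norm{\eta(t_0)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Cutting $[s,t]$ at the cycle boundaries leaves $n\ge0$ whole cycles and at
most two remnants, so $t-s\le(n+2)T_\rho$. Each whole cycle multiplies the
$P_o$-norm by at most $q$, and each remnant multiplies the Euclidean norm by
at most $K_e$. Hence $\norm{\Phi_e(t,s)}\le M_eq^{n+2}$, and therefore
\begin{equation}\label{eq:observer-decay}
 \norm{I\otimes\Phi_e(t,s)}=\norm{\Phi_e(t,s)}\le M_ee^{-\lambda_e(t-s)}.
\end{equation}
Variation of constants gives \eqref{eq:observer-bound}, because
$\int_0^\infty M_ee^{-\lambda_eu}du=c_e$.
\end{IEEEproof}

\section{Stability Analysis}\label{sec:stability}
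Subsection~\ref{sec:internal} proves the main theorem, in which the leader
cruises at constant speed. Subsection~\ref{sec:string} allows the leader to
accelerate and specializes the graph to a chain.

\subsection{Internal Stability}\label{sec:internal}

\begin{assumption}\label{as:leader}
The leader has $v_0\equiv v_0^\star$ and $a_0\equiv u_0\equiv0$.
\end{assumption}

For standstill gaps $d_{\ell-1,\ell}>0$ and a headway $h>0$, the tracking
errors are
\[
 e_i=x_i-\col\Bigl(s_0-\sum_{\ell=1}^i(d_{\ell-1,\ell}+hv_0^\star),\,
 v_0^\star,\,0\Bigr).
\]
Thus $e_0=0$ and $\dot e_i=A_\sigma e_i+B_\sigma u_i$. The controller of
\cite{EY26} uses $x^*_{ij}-\hat x^a_{ij}=x_j+\tilde x^a_{ij}$ in place of
$x_j$. With $k_p=\col(k_{1,p},k_{2,p},k_{3,p})$ and $e_v=\col(0,1,0)$, it
reads
\[
 u_i=-k_\sigma\T\sum_{j\in\mathcal I_i}(e_i-e_j-\tilde x^a_{ij})
 -k_{1,\sigma}he_v\T e_i.
\]
Only the sum of the incoming estimation errors affects follower $i$.
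Accordingly, define
\[
 r_i:=\sum_{j\in\mathcal I_i}\tilde x^a_{ij},\quad
 \eta_i:=\sum_{j\in\mathcal I_i}\tilde\chi_{ij},\quad
 w_i:=\sum_{j\in\mathcal I_i}w_{ij},
\]
and stack $e_i,r_i,\eta_i,w_i$ over $i=1,\ldots,N$ into $X,R,\eta,w$. Adding
the equations \eqref{eq:link-error} turns the whole network into one cascade,
\begin{equation}\label{eq:cascade}
 \dot\eta=(I_N\otimes\mathcal A_{e,\rho})\eta+w,\qquad
 \dot X=A_{c,\sigma}X+G_\sigma R,
\end{equation}
where $G_p=I_N\otimes B_pk_p\T$ and
\[
 A_{c,p}=I_N\otimes(A_p-k_{1,p}hB_pe_v\T)-H\otimes B_pk_p\T.
\]
Here $R$ is a subvector of $\eta$, and Assumption~\ref{as:attack} gives
\begin{equation}\label{eq:delta}
 \norm w\le\delta:=\biggl(\sum_{i=1}^N
 \Bigl(\sum_{j\in\mathcal I_i}\bar d_{ij}\Bigr)^2\biggr)^{1/2}.
\end{equation}

The platoon certificate of \cite{EY26} consists of $P_p^c\succ0$,
$\lambda_c>0$, and $\mu_c\ge1$ such that, for all $p,p'\in\mathcal S$,
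\begin{equation}\label{eq:plant-cert}
 \He(P_p^cA_{c,p})\preceq-\lambda_cP_p^c,\qquad P_p^c\preceq\mu_cP_{p'}^c.
\end{equation}
Its associated constants are
\begin{gather*}
 m_c:=\min_p\lambda_{\min}(P_p^c),\qquad
 \kappa_c:=\max_p\lambda_{\max}(G_p\T P_p^cG_p),\\
 M_c:=\Bigl(\frac{\mu_c^{N_0}\max_p\norm{P_p^c}}{m_c}\Bigr)^{1/2},\qquad
 g_c:=\Bigl(\frac{\mu_c^{N_0}\kappa_c}{m_c}\Bigr)^{1/2}.
\end{gather*}

The next theorem bounds the tracking error at every time.

\begin{theorem}\label{thm:platoon}
Let Assumptions~\ref{as:adt}--\ref{as:leader} and \eqref{eq:plant-cert} hold,
and suppose that $\tau_a>\ln\mu_c/\lambda_c$. Define the positive rates
\[
 \gamma_c:=\frac12\Bigl(\lambda_c-\frac{\ln\mu_c}{\tau_a}\Bigr),\qquad
 \omega:=\min\{\gamma_c,\lambda_e\}.
\]
Then, for all $t\ge t_0\ge0$ and with $\theta:=t-t_0$,
\begin{align}\label{eq:main}
 \norm{X(t)}\le{}&\frac{g_cc_e\delta}{\gamma_c}\nonumber\\
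 &+\bigl(M_c\norm{X(t_0)}+g_cM_e\norm{\eta(t_0)}\,\theta\bigr)
 e^{-\omega\theta}.
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $\Phi_c$ be the transition matrix of $A_{c,\sigma(t)}$, and consider an
unforced solution $y(t)=\Phi_c(t,s)v$. By \eqref{eq:plant-cert},
$y\T P^c_\sigma y$ decays at rate at least $\lambda_c$ between switches and is
multiplied by at most $\mu_c$ at each switch. With Assumption~\ref{as:adt},
this gives
\begin{align*}
 m_c\norm{\Phi_c(t,s)v}^2
 &\le\mu_c^{N_\sigma(t,s)}e^{-\lambda_c(t-s)}\,v\T P^c_{\sigma(s)}v\\
 &\le\mu_c^{N_0}e^{-2\gamma_c(t-s)}\,v\T P^c_{\sigma(s)}v.
\end{align*}
Use this for $v=X(t_0)$ and $v=G_{\sigma(s)}R(s)$ in the
variation-of-constants formula. Since $\norm R\le\norm\eta$,
\[
 \norm{X(t)}\le M_ce^{-\omega\theta}\norm{X(t_0)}
 +g_c\!\int_{t_0}^t\!e^{-\gamma_c(t-s)}\norm{\eta(s)}\,ds.
\]
Now insert \eqref{eq:observer-bound}, which applies by \eqref{eq:cascade} and
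\eqref{eq:delta}. Its constant term contributes at most $c_e\delta/\gamma_c$
to the integral. Its decaying term contributes at most
$M_e\norm{\eta(t_0)}\theta e^{-\omega\theta}$, because
$e^{-\gamma_c(t-s)}e^{-\lambda_e(s-t_0)}\le e^{-\omega\theta}$ for
$s\in[t_0,t]$. This is \eqref{eq:main}.
\end{IEEEproof}

To compare \eqref{eq:main} with the original statement, we fix the meaning of
uniformity.

\begin{definition}
The platoon is uniformly ultimately bounded (UUB) with radius $b$ if, for
every $b'>b$ and every bounded set of initial errors $X(t_0)$ and
$\tilde\chi_{ij}(t_0)$, there is a $T$ such that $\norm{X(t)}\le b'$ for all
$t\ge t_0+T$. The same $T$ must serve all initial errors in the set, all
$t_0$, and all admissible switching signals and attacks.
\end{definition}

The second term of \eqref{eq:main} tends to zero exponentially and depends
only on $\theta$, the initial errors, and fixed constants. Under the
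hypotheses of Theorem~\ref{thm:platoon}, the platoon is therefore UUB with
radius $g_cc_e\delta/\gamma_c$. For constant attacks one may take $\delta=0$,
so $X\to0$ exponentially. The original theorem now follows by comparing
constants.

\begin{corollary}[Theorem 2 of \cite{EY26}]\label{cor:EY}
Let Assumptions~\ref{as:adt}--\ref{as:leader} and \eqref{eq:plant-cert} hold,
and suppose that $\xi_c:=\lambda_c/2-\ln\mu_c/\tau_a>0$. Put
$\bar R_a:=c_e^2\sum_{i=1}^N|\mathcal I_i|
\sum_{j\in\mathcal I_i}\bar d_{ij}^{\,2}$. Then the platoon is UUB, and
\begin{equation}\label{eq:EY}
 \limsup_{t\to\infty}\norm{X(t)}^2
 \le\frac{g_c^2c_e^2\delta^2}{\gamma_c^2}
 \le\frac{2\mu_c^{N_0}\kappa_c}{m_c\lambda_c\xi_c}\,\bar R_a.
\end{equation}
\end{corollary}

\begin{IEEEproof}
We have $\gamma_c=\lambda_c/4+\xi_c/2>0$, so Theorem~\ref{thm:platoon}
applies. The arithmetic--geometric mean inequality gives
$\gamma_c^2\ge\lambda_c\xi_c/2$, and Cauchy--Schwarz gives
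$c_e^2\delta^2\le\bar R_a$.
\end{IEEEproof}

\begin{remark}
The threshold $\ln\mu_c/\lambda_c$ is the classical one for unforced switched
systems \cite{Hespanha99,Liberzon03}. It is doubled in \cite{EY26} because
half of the decay rate is spent in Young's inequality. Tuning the Young
parameter would also remove this loss. In the proof above the loss never
occurs, since the input does not enter a Lyapunov derivative.
\end{remark}

\begin{remark}
As in \cite{EY26}, $M_e$ may be replaced by any constant for which
\eqref{eq:observer-decay} holds. The links may also use different gains or
schedules, provided that each satisfies \eqref{eq:observer-decay}. In that
case, apply \eqref{eq:observer-bound} to each link and add. This bounds
$\norm{R(t)}$ by the right-hand side of \eqref{eq:observer-bound}, with
$\delta$ from \eqref{eq:delta} and with
$\sum_{(i,j)}\norm{\tilde\chi_{ij}(t_0)}$ in place of $\norm{\eta(t_0)}$.
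Inequality \eqref{eq:main} follows with the same replacement.
\end{remark}

\subsection{String Stability}\label{sec:string}
Let $\mathcal I_i=\{i-1\}$, drop Assumptions~\ref{as:adt}
and~\ref{as:leader}, and let $a_0$ be locally square integrable. With
$\zeta_i=s_{i-1}-s_i-d_{i-1,i}-hv_i$ and $r_i=\tilde x^a_{i,i-1}$, the
controller takes the local form
\[
 u_i=k_\sigma\T\bigl(\col(\zeta_i,\,v_{i-1}-v_i,\,a_{i-1}-a_i)+r_i\bigr).
\]
The state $\xi_i=\col(\zeta_i,v_{i-1}-v_i,a_i)$ then obeys
\begin{equation}\label{eq:local}
 \dot\xi_i=A^s_\sigma\xi_i+B^a_\sigma a_{i-1}+B^r_\sigma r_i,\qquad
 a_i=C_a\xi_i,
\end{equation}
where $C_a=\begin{bmatrix}0&0&1\end{bmatrix}$,
$B^a_p=\col(0,1,k_{3,p}/\tau_p)$, $B^r_p=B_pk_p\T$, and
\[
 A^s_p=\begin{bmatrix}0&1&-h\\0&0&-1\\
 k_{1,p}/\tau_p&k_{2,p}/\tau_p&-(1+k_{3,p})/\tau_p\end{bmatrix}.
\]

In \cite[Thm.~3]{EY26}, the response to the initial state is controlled by an
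additional common Lyapunov matrix for the $A^s_p$. The next result dispenses
with that hypothesis by keeping the initial storage in the dissipation
inequality, as is standard for dissipative systems \cite{Willems72}.

\begin{theorem}\label{thm:string}
For the chain \eqref{eq:local}, suppose that $P^a\succ0$, $P^r\succ0$, and
$\gamma_r>0$ satisfy, for all $p\in\mathcal S$,
\begin{align}
 \begin{bmatrix}\He(P^aA^s_p)+C_a\T C_a&P^aB^a_p\\
 (B^a_p)\T P^a&-1\end{bmatrix}&\preceq0,\label{eq:lmi-a}\\
 \begin{bmatrix}\He(P^rA^s_p)+C_a\T C_a&P^rB^r_p\\
 (B^r_p)\T P^r&-\gamma_r^2I_3\end{bmatrix}&\preceq0.\label{eq:lmi-r}
\end{align}
Then, for every $\sigma$, every follower $i$, and every $T>0$,
\begin{equation}\label{eq:string}
 \norm{a_i}_{2,T}\le\norm{a_{i-1}}_{2,T}+\gamma_r\norm{r_i}_{2,T}
 +\norm{\xi_i(0)}_{P^a}.
\end{equation}
In particular, the chain is nominally string stable:
$\norm{a_i}_{2,T}\le\norm{a_{i-1}}_{2,T}$ when $\xi_i(0)=0$ and $r_i\equiv0$.
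For arbitrary initial states,
\begin{align}
 \norm{a_i}_{\mathcal P}
 &\le\norm{a_{i-1}}_{\mathcal P}+\gamma_r\norm{r_i}_{\mathcal P}\nonumber\\
 &\le\norm{a_0}_{\mathcal P}
 +\gamma_r\sum_{\ell=1}^i\norm{r_\ell}_{\mathcal P}.\label{eq:power}
\end{align}
Under Assumptions~\ref{as:schedule}--\ref{as:cycle}, moreover,
$\norm{r_i}_{\mathcal P}\le c_e\bar d_{i,i-1}$.
\end{theorem}

\begin{IEEEproof}
Write $\xi_i=\xi^a+\xi^r$, where $\xi^a$ starts at $\xi_i(0)$ and is driven by
$a_{i-1}$, while $\xi^r$ starts at zero and is driven by $r_i$. Evaluating the
quadratic forms \eqref{eq:lmi-a} and \eqref{eq:lmi-r} at $\col(\xi^a,a_{i-1})$
and $\col(\xi^r,r_i)$ gives, in every mode,
\begin{align*}
 \tfrac{d}{dt}\norm{\xi^a}_{P^a}^2+|C_a\xi^a|^2&\le|a_{i-1}|^2,\\
 \tfrac{d}{dt}\norm{\xi^r}_{P^r}^2+|C_a\xi^r|^2&\le\gamma_r^2\norm{r_i}^2.
\end{align*}
Integrate over $[0,T]$, discard the terminal storage, take square roots, and
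add to obtain \eqref{eq:string}. Dividing by $\sqrt T$ and letting
$T\to\infty$ gives the first inequality in \eqref{eq:power}, and induction on
$i$ gives the second. Finally, Lemma~\ref{lem:observer}, applied to link
$(i,i-1)$, bounds $\norm{r_i(t)}$ by $c_e\bar d_{i,i-1}$ plus a decaying
exponential, whose power seminorm is zero.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
This paper proved the boundedness theorem of \cite{EY26} by bounding two
unforced systems and applying variation of constants to each. Under the same
observer and platoon certificates, bounded attack rates, and a constant-speed
leader, the argument gives an explicit transient, half the dwell-time
threshold, and an ultimate bound that is no larger. For predecessor following,
the two dissipation inequalities suffice for the string-stability bounds.

As in the original theorems, the certificates are hypotheses, and their
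feasibility must be checked for a given design. The vehicles also share one
physical switching signal. Delays, saturation, and vehicle-specific switching
are outside the scope of these results.

\end{document}
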